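# A Square-Root Law for Lipschitz Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smooth equality constraints with a Jacobian of full row rank $r$ remove $r$ degrees of freedom. We ask how many are removed when each constraint is only Lipschitz and its generalized gradients stay within Euclidean distance $\varepsilon$ of the corresponding row of a matrix $A$. For orthonormal rows and $\varepsilon\le 1/2$, the least Hausdorff codimension of a nonempty solution set has order $\min\{r,\sqrt r/\varepsilon\}$. Smooth constraints with the same tolerance always give at least $(1-\varepsilon^2)r$. For orthonormal rows and fixed $k=\varepsilon^2r$, the worst loss of codimension is zero if $k<1$, bounded if $k<2$, and proportional to $r$ if $k>2$. For arbitrary $A$, up to doubling $\varepsilon$, the least Lipschitz codimension is at least a quarter of the square root of the least smooth one, and a convex feasibility test determines it within a factor $O(\sqrt{\ln 2r})$.

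## Section 1 Introduction

Consider the parametric program

$$P_t:\qquad \min f(x)\quad\text{s.t.}\quad x\in C;\quad g_i(x,t)\le0,\ i=1,\dots,p;\quad h_j(x,t)=0,\ j=1,\dots,r,$$

with $x\in R^n$. In their study of its optimal value, Shi and Ma [1] allow $f$ and the $g_i$ to be Lipschitz. They require $H=(h_1,\dots,h_r)$ to be continuously differentiable, and their A-constraint qualification asks that $A=\nabla_xH$ have rank $r$ at the reference point. These hypotheses let them solve the equations near that point [1, Lemma 4.2].

Smoothness keeps each gradient close to a row of $A$. We retain this closeness, drop differentiability, and ask what remains of the solution set of the equations. The parameter $t$ is fixed and omitted. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm, and $\dim$ is Hausdorff dimension.

Let $A$ have rows $a_1,\dots,a_r\in R^n$, and let $\varepsilon>0$. We call $H:R^n\to R^r$ an *$(A,\varepsilon)$-system* if each function $h_j(x)-\langle a_j,x\rangle$ is $\varepsilon$-Lipschitz. Equivalently, $h_j$ is Lipschitz and all its Clarke generalized gradients lie within $\varepsilon$ of $a_j$. The solution set is

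$$S(H)\triangleq\{x\mid H(x)=0\}.\tag{1}$$

The least codimension is

$$c(A,\varepsilon)\triangleq\inf\{n-\dim S(H)\mid H\text{ is an }(A,\varepsilon)\text{-system},\ S(H)\ne\emptyset\}.\tag{2}$$

Its counterpart for smooth systems is, by Property 2.1 below,

$$\rho(A,\varepsilon)\triangleq\min\{\operatorname{rank}A'\mid |a_j'-a_j|\le\varepsilon,\ j=1,\dots,r\}.\tag{3}$$

**Remark** A system given only on a ball extends to $R^n$ with the same $\varepsilon$ [12], so the lower bounds below also apply locally. By the coarea inequality, almost every level set of a Lipschitz map into $R^r$, $r\le n$, has dimension at most $n-r$. Our question concerns a prescribed level, as does sensitivity analysis at a given parameter.

Auslender [2], like [1], combined Lipschitz inequalities with smooth equalities. Rockafellar [3] obtained multiplier bounds with Lipschitz equalities without describing their solution set. Clarke [4] proved an inverse function theorem for nonsingular generalized Jacobians. Arutyunov, Izmailov and Zhukovskiy [5] obtained continuous selections of solutions for underdetermined Lipschitz systems. Azzam and Schul [6] straightened a Lipschitz map on a large part of its domain, which does not control a prescribed level set. The number (3) belongs to the theory of Kolmogorov widths [7]. We know of no earlier determination of the order of (2).

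We prove that $c(A,\varepsilon)\ge\frac14\sqrt{\rho(A,2\varepsilon)}$ for every $A$, and that orthonormal systems attain this square root up to a constant. Theorem 4.1 gives the examples. Theorem 4.2 gives the sharp order and two thresholds for orthonormal rows, and Theorem 4.3 treats arbitrary matrices.

Our construction at a single scale adapts the consistent sampling used by Raz [8] and by Kindler, O'Donnell, Rao and Wigderson [9]. The latter authors built tilings of $R^r$ with surface area $O(\sqrt r)$, and the squared cosine density is taken from their work; see also [10], [11]. We turn this method into a construction of sets of large dimension and prove converse bounds.

These results concern the solution of the equalities. They do not contradict the derivative bounds of [1] or [3]. We also do not determine the least codimension under the additional assumption that all selections of generalized gradients are linearly independent. Theorem 4.4 shows that many of the conditions making up that assumption can be imposed on our examples.

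## Section 2 Lower bounds

A *chord* of a set $E$ is a vector $x-x'$ with $x,x'\in E$.

**Property 2.1** If only $C^1$ systems are admitted in (2), the infimum is $\rho(A,\varepsilon)$. If the rows of $A$ are orthonormal, then $\rho(A,\varepsilon)\ge(1-\varepsilon^2)r$.

**Proof** At every solution of a $C^1$ system, some $\rho=\rho(A,\varepsilon)$ of the gradients are independent. Hence $S(H)$ lies locally in a manifold of codimension $\rho$. Equality is attained by $H(x)=A'x$ with $A'$ optimal in (3).

If the $a_j$ are orthonormal and $\Pi$ is the orthogonal projection onto the row space of $A'$, then $\rho\ge\sum_j|\Pi a_j|^2\ge(1-\varepsilon^2)r$. ■

**Lemma 2.1** A nonempty set $E$ lies in the solution set of some $(A,\varepsilon)$-system if and only if all its chords satisfy

$$\|Av\|_\infty\le\varepsilon|v|.\tag{4}$$

**Proof** Necessity follows by subtracting the equations at two solutions. Conversely, McShane's theorem [12] extends a real Lipschitz function from a subset of a metric space with the same constant. By (4), the restriction of $\langle a_j,\cdot\rangle$ to $E$ has an $\varepsilon$-Lipschitz extension $\phi_j$. Put $h_j=\langle a_j,\cdot\rangle-\phi_j$. ■

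**Definition 2.1** A number $\gamma>0$ is *admissible* for $(A,\varepsilon)$ if there is a symmetric positive semidefinite $n\times n$ matrix $Z$ with $\operatorname{tr}Z\le\gamma$ and

$$\|A(v-Zv)\|_\infty\le\varepsilon\Big(|v|+\sqrt{\gamma\langle Zv,v\rangle}\Big)\quad\text{for all }v\in R^n.\tag{5}$$

The infimum of the admissible numbers is denoted by $\gamma(A,\varepsilon)$.

For fixed $\gamma$ these are convex conditions on $Z$. The number $n$ is admissible, with $Z=I$. Every number larger than an admissible one is admissible.

**Theorem 2.1** For every $A$ and every $\varepsilon>0$,

$$c(A,\varepsilon)\ \ge\ \gamma(A,\varepsilon)\ \ge\ \tfrac14\sqrt{\rho(A,2\varepsilon)}.$$

**Proof** (1) Let $H$ be an $(A,\varepsilon)$-system with $S(H)\neq\emptyset$, and let $\gamma>n-\dim S(H)$. We show that $\gamma$ is admissible.

Choose a nonempty compact $E\subset S(H)$ and $b\in(0,\gamma)$ with $\dim E>n-b$. Let $u$ be the distance to $E$. For $0<\delta<1$ put

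$$\chi(s)=\big(\max\{s,\delta\}^{-b}-1\big)_+ .$$

The integrals $\int\chi(u)\,dx$ are unbounded as $\delta\to0$. Otherwise the volume of $\{u<\delta\}$ would be $O(\delta^b)$, which gives $\dim E\le n-b$. Moreover,

$$\int_{\{\delta<u<1\}}b\,u^{-b}\,dx\le b\int\chi(u)\,dx+b\operatorname{vol}\{u<1\}.$$

We can therefore fix $\delta$ so that, with $J=\int\chi(u)\,dx$, the measure

$$d\mu=J^{-1}b\,u^{-b}\,\mathbf 1_{\{\delta<u<1\}}\,dx$$

has mass at most $\gamma$. The function $g=\chi(u)/J$ is a Lipschitz probability density with compact support.

Almost every $x\notin E$ has a unique nearest point $\pi(x)\in E$, and the gradient of $u$ there is the unit vector $\nu=(x-\pi(x))/u$. Thus $-\nabla g\,dx=(\nu/u)\,d\mu$. Since $h_j(\pi(x))=0$, we have

$$h_j(x)/u(x)=\langle a_j,\nu\rangle+\varepsilon\theta_j(x),\qquad|\theta_j|\le1.$$

Put $Z=\int\nu\nu^T\,d\mu$, so that $\operatorname{tr}Z\le\gamma$. Integration by parts gives

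$$\int\langle\nabla h_j,v\rangle\,g\,dx=\int\frac{h_j}{u}\langle\nu,v\rangle\,d\mu=\langle a_j,Zv\rangle+\varepsilon\int\theta_j\langle\nu,v\rangle\,d\mu.$$

The left side is within $\varepsilon|v|$ of $\langle a_j,v\rangle$. By the Cauchy–Schwarz inequality, the last integral has absolute value at most $\sqrt{\gamma\langle Zv,v\rangle}$. This proves (5).

(2) Let $\gamma$ be admissible, with matrix $Z$. For $0<s<1$, let $F_s$ be the span of the eigenvectors of $Z$ with eigenvalue at most $s$. For $v\in F_s$, apply (5) to the vector $v'\in F_s$ that solves $v'-Zv'=v$. We obtain

$$\operatorname{codim}F_s\le\frac\gamma s,\qquad\|Av\|_\infty\le\frac{\varepsilon}{1-s}\Big(|v|+\sqrt{\gamma\langle Zv,v\rangle}\Big)\quad(v\in F_s).\tag{6}$$

Take $s=1/(4\max\{1,\gamma\})$. Then $\|Av\|_\infty\le2\varepsilon|v|$ on $F_s$, so every row of $A$ is within $2\varepsilon$ of $F_s^\perp$. Hence

$$\rho(A,2\varepsilon)\le4\max\{\gamma,\gamma^2\}.$$

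Since $\rho(A,2\varepsilon)$ is a nonnegative integer, this implies $\gamma\ge\frac14\sqrt{\rho(A,2\varepsilon)}$. ■

## Section 3 Construction

In this section $K$ and $Q$ are convex bodies in $R^N$, symmetric about the origin. They are the unit balls of norms $\|\cdot\|_K$ and $\|\cdot\|_Q$. Let $\psi$ be a Lipschitz, log-concave probability density that vanishes outside $Q$, and put

$$w\triangleq\int\max_{v\in K}\langle\nabla\psi(x),v\rangle\,dx>0.\tag{7}$$

**Lemma 3.1** The function $\Psi(x)=\max_{v\in K}\psi(x+v)$ satisfies $\int\Psi\,dx\le e^w$.

**Proof** The function $\Psi_s(x)=\max_{v\in K}\psi(x+sv)$ is jointly log-concave in $x$ and $s\ge0$, because $K$ is convex. Prékopa's theorem [14] states that marginals of log-concave functions are log-concave. Hence $L(s)=\ln\int\Psi_s\,dx$ is concave, with $L(0)=0$.

Wherever $\psi$ is differentiable, $(\Psi_s-\psi)/s$ tends to the integrand of (7) as $s\downarrow0$. For $s\le1$ these quotients are uniformly bounded and have a common compact support. Thus $L'(0+)=w$, and concavity gives $L(1)\le w$. ■

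The Gaussian analogue of this lemma is the McMullen–Vitale bound for the Wills functional [15].

**Lemma 3.2** Every finite set $G\subset R^N$ has a subset $G'$ with $\#G'\ge e^{-w}\#G$ such that every chord of $G'$ lying in $K$ also lies in $2Q$.

**Proof** Let $\Omega$ be a cube containing $G+Q+K$. Choose $(z_i,u_i)$, $i=1,2,\dots$, independently and uniformly in $\Omega\times[0,\max\psi]$. For $x\in G$, let $i(x)$ be the first index with $u_i<\Psi(x-z_i)$. It exists almost surely. Put $x$ in $G'$ if

$$u_{i(x)}<\psi(x-z_{i(x)}).$$

The pair $(z_{i(x)},u_{i(x)})$ is uniform under the graph of $z\mapsto\Psi(x-z)$. So $x\in G'$ with probability $1/\int\Psi\ge e^{-w}$, and some outcome has the required size.

Let $x,x'\in G'$ with $x-x'\in K$. Then

$$\Psi(x'-z_{i(x)})\ge\psi(x-z_{i(x)})>u_{i(x)},$$

so $i(x')\le i(x)$. By symmetry the two indices are equal. Both points therefore lie in $z_{i(x)}+Q$. ■

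We use two standard facts on dimension [13]. First, $\dim(E\times R^l)\ge\dim E+l$. Second, let $P$ be finite and nonempty, let $0<\lambda<1$, and put

$$E(P,\lambda)\triangleq\Big\{\sum_{i\ge0}\lambda^ip_i\ \Big|\ p_i\in P\Big\}.$$

If the sets $p+\lambda E(P,\lambda)$, $p\in P$, are disjoint, then every nonempty relatively open subset of $E(P,\lambda)$ has dimension

$$\ln\#P/\ln(1/\lambda).\tag{8}$$

**Theorem 3.1** There is a nonempty compact set $E\subset R^N$ with $\dim E\ge N-6w$, all of whose chords satisfy $\|v\|_Q\le\|v\|_K$.

**Proof** If $N\le6w$, take a point. Otherwise put $\tau=11/2$, and choose $b\ge1$ such that

$$b^{-1}\|v\|_\infty\le\|v\|_K\le b\|v\|_\infty,\qquad\|v\|_Q\le b\|v\|_\infty.$$

Let $G=\{0,\dots,M-1\}^N$. Each nonzero chord $v$ of $G$ satisfies $\tau e^{l-1}<\|v\|_K\le\tau e^l$ for one integer $l$, and at most $\ln(b^2M)+2$ integers occur.

For each of these integers in turn, scale the current subset of $G$ by $e^{-l}$, apply Lemma 3.2 with $\tau K$ in place of $K$, and scale back. This leaves a set $P\subset G$ with

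$$\ln\#P\ge N\ln M-\tau w\big(\ln(b^2M)+2\big).\tag{9}$$

For a nonzero chord $v$ of $P$ and its integer $l$,

$$\|v\|_Q\le2e^l\le\frac{2e}{\tau}\|v\|_K\le0.99\|v\|_K.$$

Put $\eta=1/(400b^2)$, $\lambda=\eta/M$ and $E=E(P,\lambda)$. Consider two different sequences in $P$, and the first place where they differ. The difference of their sums is a power of $\lambda$ times $v+v'$, where $v$ is a nonzero chord of $P$ and

$$\|v'\|_\infty\le(M-1)\lambda/(1-\lambda)\le\eta.$$

Since $\|v\|_\infty\ge1$, the disjointness needed for (8) holds. Also,

$$\|v+v'\|_K-\|v+v'\|_Q\ge0.01/b-2b\eta>0.$$

Finally, $\eta$ does not depend on $M$. By (8) and (9), $\dim E\ge N-\tau w-o(1)$ as $M\to\infty$, and this exceeds $N-6w$ for large $M$. ■

## Section 4 Stability of codimension

For the cube $Q=[-1,1]^r$ we use the density

$$\psi(y)=\prod_{j=1}^r\cos^2(\pi y_j/2),\qquad y\in Q,$$

extended by zero. Under this density, the coordinates of $\zeta=\nabla\psi/\psi$ are independent and symmetric, and $\mathbb E\zeta_j^2=\pi^2$. Formula (7) becomes

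$$w=\mathbb E\max_{v\in K}\langle\zeta,v\rangle.\tag{10}$$

We also use the maximal inequality [16, Section 2.5]. If $\xi$ has independent standard Gaussian coordinates, or independent uniform signs as coordinates, then

$$\mathbb E\max_{i\le d}|\langle\xi,b_i\rangle|\le\sqrt{2\ln2d}\,\max_{i\le d}|b_i|.\tag{11}$$

**Theorem 4.1** If $A$ has rank $r$, then

$$c(A,\varepsilon)\le6\pi\|A\|_{HS}/\varepsilon.$$

In particular, $c(A,\varepsilon)\le19\sqrt r/\varepsilon$ if the rows are also unit vectors.

**Proof** Let $K=\{Av\mid |v|\le1/\varepsilon\}$, a convex body in $R^r$. By (10),

$$w=\mathbb E|A^T\zeta|/\varepsilon\le\pi\|A\|_{HS}/\varepsilon.$$

Take $E\subset R^r$ from Theorem 3.1. Its preimage $A^{-1}(E)$ is linearly isomorphic to $E\times R^{n-r}$, so it has codimension at most $6w$. The chords of the preimage satisfy $\|Av\|_\infty\le\|Av\|_K\le\varepsilon|v|$. Apply Lemma 2.1. ■

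**Remark** This applies to every smooth system satisfying the A-constraint qualification. Let $H_0$ be $C^1$, with $H_0(0)=0$ and $\nabla H_0(0)=A$ of rank $r$. For a right inverse $A^+$, put $\Phi(x)=x+A^+(H_0(x)-Ax)$. Then $H_0=A\Phi$ and $\nabla\Phi(0)=I$. Translate $E$ so that $0\in E$, and compose the system just constructed with $\Phi$. On small balls about $0$, each resulting constraint differs from that of $H_0$ by a function with Lipschitz constant at most $\varepsilon+o(1)$. In each such ball the solution set has codimension at most $6\pi\|A\|_{HS}/\varepsilon$.

**Theorem 4.2** Let the rows of $A$ be orthonormal, let $0<\varepsilon<1$, and put $k=\varepsilon^2r$.

(1) We have

$$\frac{(1-\varepsilon)r}{1+\sqrt k}\le c(A,\varepsilon)\le\min\Big\{r,\frac{19r}{\sqrt k}\Big\}.$$

(2) If $k<1$, the solution set of every $(A,\varepsilon)$-system is a Lipschitz graph over $\ker A$, and $c(A,\varepsilon)=r$. If $k\ge1$, then $c(A,\varepsilon)\le r-1$.

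(3) If $k<2$, then $c(A,\varepsilon)\ge r-B(k)$, where $B(k)<\infty$ depends only on $k$.

(4) If $k>2$, then $c(A,\varepsilon)\le(1-\beta(k))r$, where $\beta(k)>0$ depends only on $k$.

**Proof** After an orthogonal change of variables, $a_j=e_j$. Write $x=(y,z)\in R^r\times R^{n-r}$.

(1) The upper bounds come from $H(x)=y$ and Theorem 4.1. For the lower bound, let $\gamma$ be admissible and take $v=e_j$ in (5). This gives

$$1-\varepsilon\le Z_{jj}+\varepsilon\sqrt{\gamma Z_{jj}}.$$

Sum over $j\le r$ and use the Cauchy–Schwarz inequality to get $(1-\varepsilon)r\le\gamma+\varepsilon\sqrt r\,\gamma$. Now apply Theorem 2.1.

(2) The equations read $y=\phi(y,z)$, where $\phi$ is $\sqrt k$-Lipschitz. For $k<1$ the contraction principle gives a unique solution $y$, Lipschitz in $z$. For $k\ge1$, the functions $h_j=y_j-\frac1r\sum_iy_i$ form a linear $(A,\varepsilon)$-system of rank $r-1$.

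(3) Choose $\eta\in(0,1)$, depending only on $k$, such that

$$\vartheta=\frac k2\Big(\frac{1+\eta}{1-\eta}\Big)^2<1.$$

We first bound the size of a set in $R^r$ whose nonzero chords $y$ satisfy

$$\delta/4<\|y\|_\infty\le\delta,\qquad(1-\eta)\|y\|_\infty\le\varepsilon|y|.\tag{12}$$

Suppose that $M\ge2$ of its points $y^1,\dots,y^M$ have all their mutual $\|\cdot\|_\infty$-distances in an interval $(\ell,(1+\eta)\ell]$. We use Plotkin's double counting [17]. Each coordinate ranges over an interval of length at most $(1+\eta)\ell$, so its variance is at most $(1+\eta)^2\ell^2/4$. Summing over ordered pairs gives

$$M(M-1)(1-\eta)^2\ell^2\le\varepsilon^2\sum_{i,i'}|y^i-y^{i'}|^2\le\frac k2M^2(1+\eta)^2\ell^2.$$

Hence $M\le1/(1-\vartheta)$.

The interval $(\delta/4,\delta]$ is covered by $\lceil\ln4/\ln(1+\eta)\rceil$ intervals of the above form. Colour each pair of points by the interval containing its distance. By Ramsey's theorem, a set satisfying (12) has at most $R(k)$ points, with $R(k)$ depending only on $k$.

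Now give $R^n$ the norm

$$\max\{\|y\|_\infty,\ 4\sqrt n\,\|z\|_\infty/\eta\},$$

and let $T\subset S(H)$ have diameter at most $\delta$ in this norm. Take a maximal subset of $T$ whose $y$-parts have mutual $\|\cdot\|_\infty$-distances greater than $\delta/4$. Its nonzero chords $(y,z)$ satisfy

$$\varepsilon|z|\le\eta\delta/4\le\eta\|y\|_\infty.$$

Together with (4), this gives (12). So $T$ is covered by $R(k)$ sets whose $y$-parts have diameter at most $\delta/2$.

Halving the range of each coordinate of $z$, we cover $T$ by $2^{n-r}R(k)$ subsets of diameter at most $\delta/2$. Iteration gives $\dim S(H)\le n-r+\log_2R(k)$.

(4) Choose $\theta\in(1/k,1/2)$, and then $\eta\in(0,1)$ such that $1+\eta\le\sqrt k(\sqrt\theta-\eta)$. Both depend only on $k$.

As in the Gilbert–Varshamov bound [17], let $P\subset\{0,1\}^r$ be a maximal set with mutual Hamming distances greater than $\theta r$. Hoeffding's bound on the size of a Hamming ball gives $\ln\#P\ge2(\frac12-\theta)^2r$.

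Put $\lambda=\eta/(1+\eta)$ and $E=E(P,\lambda)$. The difference of the sums of two different sequences is a positive multiple of $v+v'$, where

$$\|v\|_\infty=1,\qquad|v|\ge\sqrt{\theta r},\qquad\|v'\|_\infty\le\eta.$$

Therefore (8) applies, and

$$\|v+v'\|_\infty\le1+\eta\le\varepsilon\sqrt r(\sqrt\theta-\eta)\le\varepsilon|v+v'|.$$

Apply Lemma 2.1 to $E\times R^{n-r}$. The assertion follows with $\beta(k)=2(\frac12-\theta)^2/\ln(1/\lambda)$. ■

**Remark** By Property 2.1, a smooth system in this class loses at most $k$ of its $r$ codimensions. For every fixed $k>2$, a Lipschitz system can lose a fixed proportion of them, although every matrix in its generalized Jacobian has rank at least $r-k$.

For $\varepsilon=1/4$ we have $\rho(A,2\varepsilon)\ge3r/4$ and $c(A,\varepsilon)\le76\sqrt r$. Thus the square root in Theorem 2.1 is optimal.

The next theorem shows that the test of Definition 2.1 is nearly exact for each individual matrix.

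**Theorem 4.3** For every matrix $A$ with $r$ rows and every $\varepsilon>0$,

$$\frac{c(A,2\varepsilon)}{240\sqrt{\ln2r}}\le\gamma(A,\varepsilon)\le c(A,\varepsilon).$$

The order of the factor $\sqrt{\ln2r}$ cannot be improved, even for matrices of rank $r$.

**Proof** (1) The right inequality is in Theorem 2.1. For the left one, let $\gamma$ be admissible, with matrix $Z$. Let $F=F_{1/3}$ be the subspace in (6), and put $N=\dim F$. Then $n-N\le3\gamma$. If $N=0$, a single point proves the bound, so assume $N\ge1$.

For $\delta>0$, define the invertible operator $W=(\gamma Z+\delta I)^{1/2}$ on $F$. Then $\|W\|_{HS}^2\le\gamma^2+N\delta$, and (6) gives

$$\|Av\|_\infty\le\tfrac32\varepsilon(|v|+|Wv|),\qquad v\in F.$$

The function $|v|+|Wv|$ is the support function of the sum of the unit ball of $F$ and its image under $W$. So the projection of $a_j$ onto $F$ equals $\frac32\varepsilon(p_j+Wb_j)$ for some $p_j,b_j\in F$ of length at most $1$. Define a norm on $F$ by

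$$\|v\|_Q=\max\Big\{|Wv|/\sqrt N,\ \max_j|\langle b_j,Wv\rangle|\Big\}.$$

Its Lipschitz constant is at most $\|W\|_{HS}$, and

$$\|Av\|_\infty\le\tfrac32\varepsilon(|v|+\|v\|_Q),\qquad v\in F.\tag{13}$$

Put $\Lambda=2(1+\sqrt{2\ln2r})$. Let $\xi$ be a standard Gaussian vector in $F$, and let $\varphi$ be the density of $\Lambda^{-1}W^{-1}\xi$. By (11) and direct differentiation,

$$\int\|v\|_Q\,\varphi(v)\,dv\le\tfrac12,\qquad\int|\nabla\varphi|\,dv=\Lambda\,\mathbb E|W\xi|\le\Lambda\|W\|_{HS}.$$

Hence $(1-\|v\|_Q)_+\,\varphi(v)$ has integral at least $1/2$. Normalize it to a probability density $\psi$. This density is Lipschitz and log-concave, it vanishes outside $Q$, and

$$\int|\nabla\psi|\,dv\le2(\Lambda+1)\|W\|_{HS}.$$

Apply Theorem 3.1 in $F$, with $K$ the Euclidean ball of radius $3$. We obtain a set $E$ whose chords satisfy $\|v\|_Q\le|v|/3$. By (13) they satisfy $\|Av\|_\infty\le2\varepsilon|v|$. Moreover,

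$$n-\dim E\le3\gamma+36(\Lambda+1)\|W\|_{HS}.$$

Use Lemma 2.1 and let $\delta\to0$. This yields

$$c(A,2\varepsilon)\le\big(111+72\sqrt{2\ln2r}\big)\gamma\le240\sqrt{\ln2r}\,\gamma.$$

(2) For optimality, let $N\ge16$. Take a $\frac12$-net $u_1,\dots,u_r$ of the unit sphere of $R^N$ with $r\le5^N$. Then $\max_j\langle u_j,y\rangle\ge\frac78|y|$ for all $y$. Put $a_j=(u_j,e_j/8)\in R^N\times R^r$ and $\varepsilon=1/4$. The matrix $A$ has rank $r$.

If $v=(y,z)$ satisfies $\|Av\|_\infty\le2\varepsilon|v|$, then $\frac78|y|\le\frac58|v|$. So the solution set of any $(A,2\varepsilon)$-system is a Lipschitz graph over a subset of the $z$-space. Hence $c(A,2\varepsilon)\ge N$.

On the other hand, take $\gamma=4\sqrt N$ and $Z(y,z)=(4y/\sqrt N,0)$. The left side of (5) is at most $|y|+|z|/8$, and the right side equals $|v|/4+|y|$. Thus $\gamma$ is admissible, and

$$c(A,2\varepsilon)\ge\frac{\sqrt N}4\,\gamma(A,\varepsilon)\ge\frac14\sqrt{\frac{\ln r}{\ln5}}\ \gamma(A,\varepsilon).\qquad■$$

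Finally we turn to linear independence. By the separation theorem, all selections $\xi_j\in\partial h_j(x)$ are linearly independent if and only if the following Mangasarian–Fromovitz condition holds for each of the $2^r$ sign vectors $\sigma\in\{-1,1\}^r$:

$$\text{there is a }v\text{ such that }\ \sigma_j\langle\xi_j,v\rangle>0\ \text{ for all }j\text{ and all }\xi_j\in\partial h_j(x).\tag{14}$$

**Theorem 4.4** Let the rows of $A$ be orthonormal, let $\varepsilon>0$, and let $\Sigma$ be any set of $d\ge1$ sign vectors. There is an $(A,\varepsilon)$-system that satisfies (14) at every $x$ for every $\sigma\in\Sigma$, and whose solution set is nonempty and has codimension at most

$$19\sqrt r\,\big(\varepsilon^{-1}+3\sqrt{\ln2d}\big).$$

**Proof** It suffices to treat $n=r$ and $A=I$, since the system can then be composed with $A$. Let $K$ be the convex hull of the Euclidean ball of radius $1/\varepsilon$ and the points $\pm2\sigma$, $\sigma\in\Sigma$.

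Condition on the absolute values of the coordinates of $\zeta$, and apply (11) to their signs. Then (10) gives

$$w\le\big(\varepsilon^{-1}+2\sqrt{2\ln2d}\big)\,\mathbb E|\zeta|\le\pi\sqrt r\,\big(\varepsilon^{-1}+3\sqrt{\ln2d}\big).$$

Take $E$ from Theorem 3.1. On $E$, the coordinate $x_j$ is $1$-Lipschitz for $\|\cdot\|_K$. Extend it to a function $\phi_j$ with the same constant, and put $h_j=x_j-\phi_j$.

Since $\|v\|_K\le\varepsilon|v|$, this is an $(I,\varepsilon)$-system vanishing on $E$. Since $\|\sigma\|_K\le1/2$, every $\xi_j\in\partial h_j(x)$ satisfies $\sigma_j\langle\xi_j,\sigma\rangle\ge1/2$. So (14) holds with $v=\sigma$. ■

**Remark** For fixed $\varepsilon$, any prescribed $e^{o(r)}$ of the conditions (14) are therefore compatible with a solution set of codimension $o(r)$.

## Reference

[1] Shi Guangyan and Ma Xiaoxian. Differential stability for parametric nonsmooth optimization. J. Math. Res. Exposition 10, No. 2, 1990.

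[2] A. Auslender. Differentiable stability in non convex and non differentiable programming. Math. Prog. Study 10, 29–41, 1979.

[3] R. T. Rockafellar. Lagrange multipliers and subderivatives of optimal value functions in nonlinear programming. Math. Prog. Study 17, 28–66, 1982.

[4] F. H. Clarke. On the inverse function theorem. Pacific J. Math. 64, 97–102, 1976.

[5] A. V. Arutyunov, A. F. Izmailov and S. E. Zhukovskiy. Continuous selections of solutions for locally Lipschitzian equations. J. Optim. Theory Appl. 185, 2020.

[6] J. Azzam and R. Schul. Hard Sard: quantitative implicit function and extension theorems for Lipschitz maps. Geom. Funct. Anal. 22, 2012. arXiv:1105.4198.

[7] A. Pinkus. n-Widths in Approximation Theory. Springer, 1985.

[8] R. Raz. A counterexample to strong parallel repetition. SIAM J. Comput. 40, 2011.

[9] G. Kindler, R. O'Donnell, A. Rao and A. Wigderson. Spherical cubes and rounding in high dimensions. Proc. 49th IEEE FOCS, 2008.

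[10] N. Alon and B. Klartag. Economical toric spines via Cheeger's inequality. J. Topol. Anal. 1, 2009.

[11] A. Naor. Extension, Separation and Isomorphic Reverse Isoperimetry. Mem. Eur. Math. Soc., 2024.

[12] E. J. McShane. Extension of range of functions. Bull. Amer. Math. Soc. 40, 1934.

[13] K. Falconer. Fractal Geometry: Mathematical Foundations and Applications. Wiley, 1990, Chapters 7 and 9.

[14] A. Prékopa. On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) 34, 1973.

[15] R. A. Vitale. The Wills functional and Gaussian processes. Ann. Probab. 24, 1996.

[16] S. Boucheron, G. Lugosi and P. Massart. Concentration Inequalities. Oxford University Press, 2013.

[17] J. H. van Lint. Introduction to Coding Theory, 3rd ed. Springer, 1999.
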